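# Minimax-Optimal Probing for Low-Rank Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation-learning algorithms for low-rank constrained MDPs (CMDPs) collect data through *probes*: auxiliary actions that override the return policy and are not charged to its regret or violation. We ask what a budget of $N$ probes buys over $K$ episodes. Let $\Lambda$ be, up to logarithmic terms, the log-cardinality of the model class, and let $\alpha$ be the margin exponent of the action gaps. Without a constraint, we determine the minimax return regret for every $N$ and $\alpha$, up to logarithms and polynomial factors in the remaining parameters. Fewer than $\sqrt{\Lambda K}$ probes buy nothing. Beyond this threshold, for $\alpha\ge1$, the regret is $\Lambda K/N$ until it reaches the supervised-learning rate, which is polylogarithmic in $K$ under a positive gap. For large $K$, a constraint adds one unavoidable term of order $\sqrt K$ to regret plus hard violation. This term does not depend on the rank, the number of actions or the model class. The algorithms use maximum likelihood, planning in the fitted model, and at most one probe per episode.

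## 1 Introduction

When the features of a low-rank CMDP are unknown, a learner must try actions that its current policy would not choose. Zhou et al. [1] do so by appending three $\epsilon_k$-greedy steps to a roll-in of the *return policy*. With $\epsilon_k=k^{-p}$, they make $O(K^{1-p})$ probes. Their return policies have regret and soft violation $\widetilde O(K^{1/2+p})$. Under a gap assumption, a second algorithm has regret $\widetilde O(K^{3/4+p})$ and hard violation $\widetilde O(K^{1/2+p})$, and they attribute the latter to representation learning.

These bounds suggest an exchange rate between probes and the quality of the return policy, but they describe particular algorithms. We ask for the true rate:

> *What are the smallest regret and hard violation that return policies can have, given $N$ probes?*

The answer depends on the margin exponent $\alpha\in[0,\infty]$, where $\alpha=0$ is no assumption and $\alpha=\infty$ is a positive action gap. With $\bar\alpha=\min\{\alpha,1\}$, define

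$$
R_\alpha(K,N;\Lambda)=\max\left\{(\Lambda^{1+\alpha}K)^{\frac1{2+\alpha}},\ \min\left\{\sqrt{\Lambda K},\ \Big(\frac{\Lambda K}{N^{\bar\alpha}}\Big)^{\frac1{2-\bar\alpha}}\right\}\right\}.\tag{1}
$$

We call the first entry the *floor*, and read it as $\Lambda$ when $\alpha=\infty$. Our contributions are the following.

- **The minimax value of probes.** Without a constraint, the minimax return regret is (1). Our algorithm, REP-GP, attains it with at most one probe per episode. The lower bound allows probes of any depth.
- **A product law.** Under a positive gap, return regret times execution regret is at least of order $\Lambda K$, and REP-GP attains the whole curve. Return regret can therefore be polylogarithmic, although execution regret cannot be below order $\sqrt{\Lambda K}$.
- **A representation-free cost of the constraint.** For any $\alpha>0$ and $p<1/2$, the leading term in the regret and hard violation of our second algorithm, REP-GP-H, is $\widetilde O(\sqrt K)$. Its coefficient does not involve the rank, the number of actions or $\Lambda$. This is impossible for $p\ge1/2$.

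**Table 1.** Return-policy bounds. Rows involving $p$ use $N=K^{1-p}$ with $0\le p<1/2$. Only the last row shows the dependence on $\Lambda$.

| Setting | Source | Regret | Violation |
|---|---|---|---|
| Soft | [1] | $K^{1/2+p}$ | $K^{1/2+p}$ |
| Hard, gap in the optimistic scores | [1] | $K^{3/4+p}$ | $K^{1/2+p}$ |
| Soft, feature class only | [2] | $K^{3/4}$ | $K^{3/4}$ |
| Unconstrained, $\alpha\ge1$ | Section 3 | $K^{\max\{p,\,1/(2+\alpha)\}}$, tight | n/a |
| Hard, $\alpha=1$, $K\ge\Lambda^8$ | Section 4 | $\sqrt K+\min\{\Lambda K^p,\sqrt{\Lambda K}\}$ | same; the sum is tight |

**Remark on the probing budget.** For $\alpha=0$, the rate (1) is $\sqrt{\Lambda K}$ for every $N$, and our algorithms make no probes. A margin condition is thus needed for probes to have any minimax value.

### 1.1 Related Work

**Low-rank MDPs and CMDPs.** FLAMBE [3] and REP-UCB [4] combine maximum likelihood with uniform probes. The constrained extensions [1, 2] prove upper bounds only. Coverability gives $\sqrt K$ regret through global optimism [5]. Sturm and Tschiatschek [6] obtain constant regret from a gap together with assumptions on the optimal occupancy. Huang and Cheng [7] settle the worst-case PAC complexity. We use their test-function bonus and their volume argument, a relative of the $\ell_1$ eluder bound of [8]. None of these works determines the value of a probing budget.

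**Exploration trade-offs in bandits.** Uncharged exploration appears in [9]. For contextual bandits, a gap alone does not improve cumulative regret [10, 11], and low cumulative regret obstructs fast policy identification [12]. The closest work is that of Krishnamurthy et al. [13], who prove a product law between simple and cumulative regret under a constant gap. Their trade-off spans a factor $\sqrt{|\mathcal A|}$, whereas ours changes the exponent of $K$. Our hard instances follow the hidden-context constructions of [10, 11].

**Other ingredients.** Inverse gap weighting comes from [14, 10], and its inductive analysis with an offline oracle from [15]. Margin conditions come from [16] and, for MDPs, [17]. Mixing two Lagrangian policies is classical [18], and dual searches for linear CMDPs appear in [19, 20]. The main new ingredients here are a gap estimate that is accurate in both directions (Lemma B.1) and a dual search that visits only $O(\log K)$ levels (Lemma C.2).

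## 2 Background

Consider a discounted CMDP $(\mathcal S,\mathcal A,P^\star,r,g,\gamma,d_1)$, and put $A=|\mathcal A|\ge2$ and $H=1/(1-\gamma)$. The initial law $d_1$ and the signals $r,g:\mathcal S\times\mathcal A\to[0,1]$ are known. For a signal $c$, let
$$V_c^\pi(s)=\mathbb E_\pi\Big[\sum_{h\ge1}\gamma^{h-1}c(s_h,a_h)\Bigm|s_1=s\Big].$$
Omitting $s$ means averaging over $d_1$. As in [1], all true values and action values of $r$ and $g$ lie in $[0,1]$. A policy is stationary, or is a finite mixture of stationary policies drawn at the start of the episode.

We write $z=(s,a)$, $\nu h=\int h\,d\nu$ and $Ph(z)=\int h\,dP(\cdot|z)$. The normalized occupancy $d^\pi$, over states or pairs, satisfies the flow equation
$$d^\pi=(1-\gamma)d_1+\gamma\,\mathbb E_{z\sim d^\pi}P^\star(\cdot|z).\tag{2}$$

Let $\pi^\star$ maximize $V_r^\pi$ subject to $V_g^\pi\ge b$. For return policies $\pi_1,\dots,\pi_K$, define
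$$\mathrm{Regret}(K)=\sum_k[V_r^{\pi^\star}-V_r^{\pi_k}]_+,\qquad \mathrm{Violation}_{\rm hard}(K)=\sum_k[b-V_g^{\pi_k}]_+.$$
Our lower bounds also hold for signed regret and for soft violation, where cancellation between episodes is allowed.

**Assumption 2.1 (Low rank and realizability).** $P^\star$ belongs to a known finite class $\mathcal M$ of transition kernels with densities $\langle\phi(s,a),\mu(s')\rangle$, where $\phi$ and $\mu$ take values in $\mathbb R^d$.

**Assumption 2.2 (Slater's condition).** Some policy $\bar\pi$ has $V_g^{\bar\pi}\ge b+\theta$, for a known $\theta\in(0,1]$.

**Margin.** For a signal $c$, let $V^\star,Q^\star$ be its unconstrained optimal values, and let $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$. Let $\mathrm{gap}(s)$ be the second smallest entry of $\Delta(s,\cdot)$, counted with multiplicity, and put $\Phi(x)=\sup_\pi d^\pi\{s:\mathrm{gap}(s)\le x\}$.

**Definition 2.3.** The signal has *margin* $(\alpha,B)$, with $B\ge1$, if $\Phi(x)\le(Bx)^\alpha$ for all $x>0$. For $\alpha=\infty$, this means $\Phi(x)=0$ for $x<1/B$.

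Gaps with a bounded density give $\alpha=1$, the natural case for continuous states. The condition concerns true action values, whereas the gap assumption of [1] concerns the algorithm's scores.

**Probing protocol.** In episode $k$, the learner announces $\pi_k$ and observes one trajectory from $d_1$. At each step $\pi_k$ proposes an action, and the learner may override it. Each override is a probe. Let $\mathrm{Probes}(K)$ be the sum over episodes of the conditionally expected number of overrides. The protocol of [1] has $\mathrm{Probes}(K)\le3\sum_k\epsilon_k$.

Our algorithms need less feedback. They draw $s\sim d^{\pi_k}$ by a geometric roll-in, take one action from an *execution policy* $q_k$, and observe the next state. This costs $\mathbb E_{s\sim d^{\pi_k}}\mathrm{TV}(q_k(\cdot|s),\pi_k(\cdot|s))$ probes. By the performance-difference lemma, replacing every $\pi_k$ by $q_k$ increases regret and hard violation by at most $H\cdot\mathrm{Probes}(K)$ each.

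**Oracles and notation.** As in [1], we assume exact maximum likelihood and exact planning in a fitted model. Fix $\delta\in(0,1)$ and put
$$\iota=\ln(20K^3/\delta),\qquad\Lambda=\iota+\ln|\mathcal M|.$$
We assume $\Lambda\le K$ and $N\ge1$. The letter $C$ denotes a factor polynomial in $d,A,H,B$ and $\ln K$. It may change between occurrences, and never depends on $\mathcal M$, $N$, $\alpha$ or $\delta$.

## 3 Return Regret via Gap-Weighted Probing

We first maximize one signal $c:\mathcal S\times\mathcal A\to[0,1]$ whose values lie in $[0,1]$. This covers unconstrained MDPs and the Lagrangian at a fixed dual level.

### 3.1 REP-GP Algorithm

REP-GP (**Rep**resentation learning with **G**ap-weighted **P**robing) has a resolution $\eta\in(0,1]$ and a threshold $t\ge6\eta$. It tries each action at a rate inversely proportional to its estimated gap. Actions with estimated gap at most $t$ are cheap, so the return policy tries them itself. Probes are reserved for the others. Put
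$$T=\lceil H\ln(8HK)\rceil,\qquad D=4(d+1)\ln(1+(d+1)K),\qquad L=4500AT^2D\Lambda/\eta.$$

**Algorithm 1 (REP-GP).** For $k=1,2,\dots$:

1. Fit $\widehat P_k\in\mathcal M$ by maximum likelihood on $(s_i,a_i,s_i')_{i<k}$.
2. With $\widehat\nu_k=\sum_{i<k}\widehat P_k(\cdot|z_i)$, form the bonus of [7]:
$$\widehat b_k(z)=\sup\{\widehat P_kh(z):\ h:\mathcal S\to[0,1],\ \widehat\nu_kh\le5L\}.$$
3. With $\overline V_k=\max_a\overline Q_k$ and $\underline V_k=\max_a\underline Q_k$, solve
$$\overline Q_k=\min\{2,\ c+3\widehat b_k+\gamma\widehat P_k\overline V_k\},\qquad \underline Q_k=\mathrm{clip}_{[0,1]}\big(c-\widehat b_k+\gamma\widehat P_k\underline V_k\big).$$
4. Choose $\pi_k^\circ(s)\in\arg\max_a\overline Q_k(s,a)$, and set $\widehat\Delta_k(s,a)=\overline V_k(s)-\underline Q_k(s,a)$.
5. For $a\ne\pi_k^\circ(s)$, set
$$q_k(a|s)=\frac1{10AT}\cdot\frac{\eta}{\eta+\widehat\Delta_k(s,a)},\qquad\pi_k(a|s)=q_k(a|s)\,\mathbf 1\{\widehat\Delta_k(s,a)\le t\}.$$
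Both policies give their remaining mass to $\pi_k^\circ(s)$.
6. Return $\pi_k$. Draw a state and a proposed action $z_k=(s_k,\tilde a_k)\sim d^{\pi_k}$. Execute $a_k\sim q_k(\cdot|s_k)$, maximally coupled with $\tilde a_k$, and observe $s_k'$.

Both operators in step 3 are monotone $\gamma$-contractions. Value iteration from zero shows that $0\le\underline Q_k\le\overline Q_k\le2$.

Step 4 compares an upper value with a lower one for the following reason. Probed pairs do not enter $\widehat\nu_k$, so an action could look good under $\overline Q_k$ and be probed indefinitely. Using $\underline Q_k$ prevents this. Tripling the bonus in $\overline Q_k$ then ensures that good actions are still tried often enough.

### 3.2 Minimax Guarantees

**Theorem 3.1 (Upper bound).** *Suppose Assumption 2.1 holds and $c$ has margin $(\alpha,B)$. With the tuning of Appendix B.4, with probability at least $1-\delta$, REP-GP satisfies*
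$$\sum_{k=1}^K(V^\star-V_c^{\pi_k})\le C\,R_\alpha(K,N;\Lambda),\qquad\mathrm{Probes}(K)\le CN.$$
*It makes no probes if $\alpha=0$ or $N\le\sqrt{\Lambda K}$.*

**Theorem 3.2 (Lower bound).** *Fix integers $1\le J\le K$. Each statement below holds for some class of unconstrained MDPs with $d=A=2$, $\gamma=1/2$ and $\ln|\mathcal M|\le J\ln(70K)$.*

1. *Given $\alpha$ and $N$, all models have margin $(\alpha,16)$. Any learner making at most $N$ expected probes on every model has expected return regret at least $R_\alpha(K,N;J)/5000$ on some model.*
2. *Given $E\in[J,K]$, all models have margin $(\infty,16)$. Suppose the behavior executed by a learner, overrides included, has expected regret at most $E$ on every model. Then its expected return regret is at least $JK/(5000E)$ on some model.*

To compare the theorems, take $\delta=1/K$ and note that dividing $N$ by $C$ multiplies (1) by at most $C$.

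**Corollary 3.3 (Polynomial budgets).** *Let $N=K^{1-p}$ with $p\in[0,1/2]$, and let $\ln|\mathcal M|$ be polylogarithmic in $K$. The minimax exponent of $K$ in the return regret is*
$$\max\left\{\frac1{2+\alpha},\ \frac{1-\bar\alpha(1-p)}{2-\bar\alpha}\right\}.$$
*Under a positive gap, the optimal pairs of return and execution regret are $\widetilde\Theta(K^p)$ and $\widetilde\Theta(K^{1-p})$.*

## 4 Hard Violation via Model-Free Calibration

A good constrained policy must be nearly optimal for a Lagrangian, and its utility must be close to $b$. Probes accelerate the first task. The second concerns one scalar, which can be estimated without a representation as long as the policy rarely changes.

### 4.1 Dual Search in REP-GP-H

For a dual level $y\in[0,1]$, put $c_y=(\theta r+2yg)/3$. The algorithm has two further parameters, an integer $n\le K$ and a threshold $W\ge1$.

Each active level runs its own copy of REP-GP on $c_y$ for at most $n$ steps. After $j$ steps, it holds two policies, each with a utility estimate clipped to $[0,1]$.

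- The *live* policy, defined for $j<n$, is $\pi_{j+1}$. Its estimate is its utility under $\widehat P_{j+1}$.
- The *frozen* policy is the uniform mixture of $\pi_1^\circ,\dots,\pi_m^\circ$, where $m$ is the largest power of two not exceeding $\min\{j+1,n\}$. Its estimate is the mean of the observations $Hg(s,a)$ recorded for this same mixture, or zero if there are none.

The level offers the mixture $\pi^y$ that gives the live policy weight $n/K$, or weight zero once $j=n$. Its estimate $\widehat U^y$ is the corresponding mixture of the two estimates.

**Algorithm 2 (REP-GP-H).** Start with the active levels $\{0,1\}$. In each episode:

1. If $\widehat U^0\ge b$, return $\pi^0$. Otherwise, if $\widehat U^1<b$, return $\pi^1$.
2. If neither holds, find adjacent active levels $y^-<y^+$ with $\widehat U^{y^-}<b\le\widehat U^{y^+}$. Return their mixture with weights $\lambda^\pm$ satisfying $\lambda^-\widehat U^{y^-}+\lambda^+\widehat U^{y^+}=b$. Charge the interval $[y^-,y^+]$ the amount
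$$\chi=(y^+-y^-)\lambda^-(b-\widehat U^{y^-})=(y^+-y^-)\lambda^+(\widehat U^{y^+}-b).$$
3. Draw a component of the returned mixture. If it is live, advance its copy of REP-GP by one step. If it is frozen, draw $(s,a)$ from its occupancy and record $Hg(s,a)$.
4. If the charged interval's total charge exceeds $2W$, activate its midpoint. The two halves start with zero charge.

### 4.2 Hard-Violation Guarantees

**Theorem 4.1 (Upper bound).** *Suppose Assumptions 2.1 and 2.2 hold, and every $c_y$ has margin $(\alpha,B)$ with $\alpha\in[0,1]$. Put $R_*=(\Lambda^{2+2\alpha}K^{2+\alpha})^{1/(4+3\alpha)}$. With the tuning of Appendix C, with probability at least $1-\delta$, REP-GP-H satisfies $\mathrm{Probes}(K)\le CN$ and*
$$\theta\,\mathrm{Regret}(K)+\mathrm{Violation}_{\rm hard}(K)\le O\big(\iota^2\sqrt{HK}\big)+C\big(R_\alpha(K,N;\Lambda)+R_*\big).$$
*The constant in $O(\cdot)$ is universal.*

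**Theorem 4.2 (Lower bound).** *Let $\alpha\in[0,1]$, and consider CMDPs with $d=A=2$, $\gamma=1/2$, $\theta\ge1/8$ and margin $(\alpha,96)$ at every dual level. Theorem 3.2(1) holds for such CMDPs. There are also two such CMDPs on one of which any learner, with any number of probes, has $\mathrm{Regret}(K)+\mathrm{Violation}_{\rm hard}(K)\ge\sqrt K/64$ with probability at least $0.3$.*

**Corollary 4.3 (Constrained minimax rate).** *Let $\alpha\in(0,1]$.*

- *If $K\ge\Lambda^{4+4/\alpha}$, then $R_*\le\sqrt K$. The minimax regret plus hard violation is then $\sqrt K+R_\alpha(K,N;\Lambda)$, up to factors $C$, $1/\theta$ and logarithms.*
- *For a fixed problem and $N=K^{1-p}$ with $p<1/2$, the second term of Theorem 4.1 is $o(\sqrt K)$. The leading term is thus free of $d$, $A$ and $\mathcal M$. For $p\ge1/2$, the worst-case regret is $\widetilde\Omega(\sqrt{K\ln|\mathcal M|})$.*

## 5 Conclusion

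Probes have minimax value only when there is a margin and the budget exceeds $\sqrt{\Lambda K}$. Formula (1) gives that value. With enough probes, the dominant cost of a low-rank CMDP comes from estimating one utility, and representation learning is of lower order.

**Limitations.** We do not optimize the polynomial dependence on $d,A,H,B$. The constrained bound is shown to be tight for $\alpha>0$ only when $K\ge\Lambda^{4+4/\alpha}$, and its return policies are mixtures. Tuning uses $K$, $d$, $\alpha$, $B$ and $\theta$. A positive margin exponent excludes exact ties on sets of positive occupancy.

## Appendix Roadmap

Appendix A proves the known tools that we use. Appendix B analyzes REP-GP and proves Theorem 3.1. Appendix C proves Theorem 4.1. Appendix D proves both lower bounds.

## A Auxiliary Lemmas

For $P\in\mathcal M$, let $\tau_P(z)$ be the total variation distance between $P(\cdot|z)$ and $P^\star(\cdot|z)$. Let $f_P(z)^2=\int(\sqrt{dP(\cdot|z)}-\sqrt{dP^\star(\cdot|z)})^2$, so that $\tau_P^2\le f_P^2\le2$. For $h:\mathcal S\to[0,1]$,
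$$|Ph-P^\star h|\le\tau_P,\qquad Ph\le2P^\star h+2f_P^2,\qquad P^\star h\le2Ph+2f_P^2.\tag{3}$$

**Lemma A.1 (Concentration).**

1. *Let $X_i\in[0,1]$ be adapted, with conditional means $m_i$. Each of $\sum_{i\le k}X_i\le2\sum_{i\le k}m_i+x$ and $\sum_{i\le k}m_i\le2\sum_{i\le k}X_i+2x$ holds for all $k$ with probability at least $1-e^{-x}$.*
2. *With probability at least $1-e^{-\iota}$, for all $k$, the model $P=\widehat P_k$ satisfies $\sum_{i<k}\mathbb E_{s\sim d^{\pi_i},\,a\sim q_i}f_P(s,a)^2\le2\Lambda$.*

*Proof.* On $[0,1]$, we have $e^v\le1+2v$ and $e^{-v}\le1-v/2$. Hence $\exp\sum(X_i-2m_i)$ and $\exp\sum(m_i/2-X_i)$ are supermartingales, and Ville's inequality gives part 1.

For fixed $P$, the square root of the $i$th likelihood ratio $P/P^\star$ has conditional mean $1-\frac12\mathbb E_{d^{\pi_i},q_i}f_P^2$. Ville's inequality and a union bound give, for all $k$ and $P$,
$$\tfrac12\sum_{i<k}\ln\frac{P}{P^\star}(s_i'|s_i,a_i)+\tfrac12\sum_{i<k}\mathbb E_{d^{\pi_i},q_i}f_P^2\le\Lambda.$$
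The first sum is nonnegative for $P=\widehat P_k$. ∎

The next lemma is a version of [7, Lemma 15].

**Lemma A.2 (Volume potential).** *Let $\rho_1,\dots,\rho_n$, with $n\le K$, be probability measures spanning a space of dimension $m\le d+1$.*

1. *Some measure of mass $m$ is at least every $\rho_j$.*
2. *If $h_j:\mathcal S\to[0,1]$ and $M\ge1$ satisfy $\sum_{i<j}\rho_ih_j\le M$ for all $j$, then $\sum_j\rho_jh_j\le DM$.*

*Proof.* Choose among the $\rho_j$ a basis of maximal absolute determinant. By Cramer's rule, $\rho_j$ has coordinates $x_j\in[-1,1]^m$. The sum of the basis measures proves part 1.

Write $\rho_ih_j=\langle x_i,w_j\rangle$ with $w_j\in[0,1]^m$. Put $Z_0=[-1/m,1/m]^m$ and $Z_j=Z_{j-1}+[-x_j,x_j]$. The body $Z_{j-1}$ lies in the slab $|\langle\cdot,w_j\rangle|\le1+M$. Measured in units of $x_j$, its chords parallel to $x_j$ therefore have length at most $2(1+M)/\rho_jh_j$. Passing to $Z_j$ lengthens each by $2$, so
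$$\mathrm{vol}\,Z_j\ge\Big(1+\frac{\rho_jh_j}{1+M}\Big)\mathrm{vol}\,Z_{j-1}.$$
Since $\mathrm{vol}\,Z_n/\mathrm{vol}\,Z_0\le(1+nm)^m$ and $\ln(1+v)\ge v/2$ on $[0,1]$, part 2 follows. ∎

The lemma applies to the measures $P^\star(\cdot|z)$ and, by (2), to state occupancies.

## B Analysis of Gap-Weighted Probing

### B.1 Notation and the Good Event

Let $\rho_k$ be the state occupancy of $\pi_k$. We track only the part of the model error that exceeds a fraction of the true gap:
$$h_P(s)=\max_a\Big[\tau_P(s,a)-\frac{\Delta(s,a)+\eta}{10H}\Big]_+\in[0,1].$$
Write $h_k,\tau_k,f_k$ when $P=\widehat P_k$. By definition,
$$\tau_k(s,a)\le h_k(s)+\frac{\Delta(s,a)+\eta}{10H}.\tag{4}$$
Put $e_{k,i}(s)=\sum_aq_i(a|s)f_k(s,a)^2$ and $\nu_k=\sum_{i<k}P^\star(\cdot|z_i)$, and define
$$b_k^\star(z)=\sup\{P^\star h(z):\ h:\mathcal S\to[0,1],\ \nu_kh\le11L\}.$$
Let $v_k(s,a)=3b_k^\star(s,a)+5h_k(s)$, and let $u_k=V_{v_k}^{\pi_k}$ be its true value function. Then $5h_k\le u_k\le8H$.

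With probability at least $1-4e^{-\iota}$, the following hold for all $k$:

- **(E1)** $\sum_{i<k}\rho_ie_{k,i}\le2\Lambda$.
- **(E2)** $\sum_{i<k}f_k(z_i)^2\le10\Lambda$.
- **(E3)** $\gamma\nu_kh_k\le2\sum_{i<k}\rho_ih_k+\Lambda$.
- **(E4)** $\sum_{j\le k}\mathbb E_{d^{\pi_j}}b_j^\star\le2\sum_{j\le k}b_j^\star(z_j)+2\Lambda$.

Here (E1) is Lemma A.1(2), and the others follow from Lemma A.1(1). For (E2), apply it to $f_P(z_i)^2/2$ for every $P$, then use $\pi_i\le2q_i$ and (E1). For (E3), apply it to $\gamma P^\star h_P(z_i)$ for every $P$; the conditional mean is at most $\rho_ih_P$ by (2). For (E4), apply it to $b_j^\star(z_j)$. We work on this event.

By (3) and (E2), every $h:\mathcal S\to[0,1]$ satisfies
$$\widehat\nu_kh\le2\nu_kh+20\Lambda,\qquad\nu_kh\le2\widehat\nu_kh+20\Lambda.\tag{5}$$
Since $L\ge22\Lambda$, it follows that $\widehat b_k\le b_k^\star+\tau_k$.

### B.2 The Estimated Gap Is Accurate in Both Directions

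Call round $k$ *good* if $\sum_{i<k}\rho_ih_k\le L$. Put $\bar\Delta_k(s)=\sum_a\pi_k(a|s)\Delta(s,a)$.

**Lemma B.1.** *In a good round, at every state and action,*
$$\bar\Delta_k\le2.4u_k+1.4\eta,\tag{6}$$
$$\tfrac12(\Delta+\eta-u_k)\le\eta+\widehat\Delta_k\le3(\Delta+\eta+u_k).\tag{7}$$

*Proof.* We drop the index $k$. By (5) and (E3), $\gamma\widehat\nu h\le4L+22\Lambda\le5L$. Thus $\gamma h$ is feasible in the definition of the bonus, and $\widehat b\ge\gamma\widehat Ph$.

*Step 1: the midpoint is nearly optimistic.* Let $M=(\overline Q+\underline Q)/2$ and $V_M=\max_aM\le(\overline V+\underline V)/2$. If $\overline Q(z)=2$ or $\underline Q(z)=1$, then $M(z)\ge1$. Otherwise we can average the two Bellman equations. In both cases,
$$M\ge\min\{1,\ c+\widehat b+\gamma\widehat PV_M\}.$$
Let $\sigma=\sup_s[V^\star-h-V_M]_+$. The display, together with $\widehat b\ge\gamma\widehat Ph$ and $Q^\star\le1$, gives $M\ge Q^\star-\tau-\gamma\sigma$. At an optimal action, (4) then yields $\sigma\le\eta/(10H)+\gamma\sigma$, so $\sigma\le0.1\eta$. Hence
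$$M\ge Q^\star-\tau-0.1\eta,\qquad\overline V\ge V_M\ge V^\star-h-0.1\eta.\tag{8}$$

*Step 2: the lower value is nearly pessimistic.* Let $\sigma'=\sup_s[\underline V-V^\star-h]_+$. The Bellman equation gives $\underline Q\le Q^\star+\tau+\gamma\sigma'$. By (4), $Q^\star+\tau\le V^\star+h+\eta/(10H)$. So $\sigma'\le0.1\eta$, and
$$\underline Q\le Q^\star+\tau+0.1\eta.\tag{9}$$

*Step 3: overestimation.* Since $\overline V-\overline Q\le\widehat\Delta$, step 5 of the algorithm gives $\overline V\le\mathbb E_{a\sim\pi}\overline Q+\eta/(10H)$. From $\widehat b\le b^\star+\tau$ and $0\le\overline V\le2$, we get $\overline Q\le c+3b^\star+5\tau+\gamma P^\star\overline V$. Subtracting $V^\star=\mathbb E_{a\sim\pi}[c+\Delta+\gamma P^\star V^\star]$ and using (4),
$$\overline V-V^\star\le\mathbb E_{a\sim\pi}\Big[v+\frac{0.6\eta}H-\frac\Delta2+\gamma P^\star(\overline V-V^\star)\Big].$$
Unrolling gives
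$$\overline V-V^\star\le u+0.6\eta-\bar\Delta/2.\tag{10}$$

*Step 4: conclusion.* Recall that $h\le u/5$. Then (8) and (10) give (6). Next, (8), (10) and (4) give
$$\widehat\Delta\le2\overline V-2M\le2\Delta+2u+2\tau+1.4\eta\le2.2\Delta+2.4u+1.6\eta.$$
Finally, (8), (9) and (4) give
$$\widehat\Delta\ge\Delta-h-\tau-0.2\eta\ge0.9\Delta-0.4u-0.3\eta.$$
These two bounds imply (7). ∎

### B.3 Final Aggregation

**Lemma B.2.** *Every round $k\le K$ is good, and $\sum_{k\le K}\rho_ku_k\le U:=75TDL\le C\Lambda/\eta$.*

*Proof.* Round 1 is good. Suppose that rounds $1,\dots,k$ are good. Lemma A.2 gives $\sum_{j\le k}\rho_jh_j\le DL$. Applied to the measures $P^\star(\cdot|z_j)$ and to near-maximizers in $b_j^\star(z_j)$, it also gives $\sum_{j\le k}b_j^\star(z_j)\le11DL$. With (E4), we obtain $\sum_{j\le k}\mathbb E_{d^{\pi_j}}v_j\le74DL$.

By (2), running $\pi_j$ for $l$ steps from $d^{\pi_j}$ yields a law at most $\gamma^{-l}d^{\pi_j}$. Truncating the series for $u_j$ after $T$ terms therefore gives
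$$\rho_ju_j\le T\,\mathbb E_{d^{\pi_j}}v_j+8H\gamma^T\le T\,\mathbb E_{d^{\pi_j}}v_j+1/K.$$
Hence $\sum_{j\le k}\rho_ju_j\le U$.

It remains to show that round $k+1$ is good. For $i\le k$, (7) gives $q_i(a|s)\ge\eta/\big(30AT(\Delta+\eta+u_i)\big)$ for every action. Put $\kappa=1/(150TD)$. By the AM–GM inequality,
$$\tau_{k+1}\le\sqrt{\frac{30AT}\eta\,e_{k+1,i}\,(\Delta+\eta+u_i)}\le\kappa(\Delta+\eta+u_i)+\frac{7.5AT}{\kappa\eta}\,e_{k+1,i}.$$
Since $\kappa\le1/(10H)$, this implies $h_{k+1}\le\kappa u_i+7.5AT\,e_{k+1,i}/(\kappa\eta)$. Integrating against $\rho_i$, summing and using (E1),
$$\sum_{i\le k}\rho_ih_{k+1}\le\kappa U+\frac{15AT\Lambda}{\kappa\eta}=\frac L2+\frac L2.\qquad∎$$

**Proposition B.3.** *On the good event, for every $n\le K$:*

- **(a)** $\sum_{k\le n}(V^\star-V_c^{\pi_k})\le C\Lambda/\eta+2Hn\eta\,\Phi(8t)$.
- **(b)** $\sum_{k\le n}(V^\star-V_c^{\pi_k^\circ})\le C\Lambda/\eta+2Hn\eta\,\Phi(4\eta)$.
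- **(c)** $\mathrm{Probes}(n)\le C\Lambda/t^2+4n\eta\sup_\pi\mathbb E_{d^\pi}[1/(t+\mathrm{gap})]$. *There are no probes if $t\ge2$.*
- **(d)** $\sum_{k\le n}|V^{\pi_k}_{\widehat P_k,g}-V_g^{\pi_k}|\le C\sqrt{\Lambda n}$, *where the first value is computed under $\widehat P_k$.*

*Proof.* We use the identity $V^\star-V_c^\pi=H\,\mathbb E_{d^\pi}\Delta$, and the fact that $\pi_k$ plays $\pi_k^\circ(s)$ with probability at least $1-1/(10T)\ge0.9$.

(a) Suppose that $\mathrm{gap}(s)>8t$ and that $\pi_k$ gives positive mass to a suboptimal action $a$ at $s$. If $\widehat\Delta_k(s,a)\le t$, then (7) gives $u_k(s)\ge\eta$. Otherwise $a=\pi_k^\circ(s)$, so $\bar\Delta_k(s)\ge7.2t$, and (6) again gives $u_k(s)\ge\eta$. By (6), at every state,
$$\bar\Delta_k\le4u_k+2\eta\,\mathbf 1\{\mathrm{gap}\le8t\}.$$
Now apply Lemma B.2.

(b) By (6), $\Delta(s,\pi_k^\circ(s))\le3u_k+2\eta$. If the left side exceeds $4\eta$, it is at most $6u_k$. Hence
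$$\Delta(s,\pi_k^\circ(s))\le6u_k+2\eta\,\mathbf 1\{\mathrm{gap}\le4\eta\}.$$
Over the first $T$ steps, the trajectory law of $\pi_k$ is at least $(1-1/(10T))^T\ge1/2$ times that of $\pi_k^\circ$. So $\mathbb E_{d^{\pi_k^\circ}}u_k\le2\rho_ku_k+1/K$, and Lemma B.2 applies again.

(c) The probe probability at $s$ is at most the largest value of $\eta/(\eta+\widehat\Delta_k(s,a))$ over actions with $\widehat\Delta_k(s,a)>t$. There is no such action if $t\ge2$.

If $u_k(s)\ge t/6$, this value is at most $\eta/t\le6\eta u_k(s)/t^2$. Otherwise, the upper bound in (7) and $\eta\le t/6$ show that each such action has $\Delta>0$. The lower bound in (7) then gives $\mathrm{gap}(s)\le\Delta\le3(\eta+\widehat\Delta_k)$. So $t+\mathrm{gap}(s)\le4(\eta+\widehat\Delta_k)$, and the probe probability is at most $4\eta/(t+\mathrm{gap}(s))$. Add the two cases and use Lemma B.2.

(d) This is the coverability argument of [5]. By the simulation lemma, the $k$th term is at most $H^2\mathbb E_{d^{\pi_k}}\tau_k$. By Lemma A.2(1), the state-action occupancies have densities $p_k\in[0,1]$ with respect to a measure of mass at most $m=(d+1)A$. Put $S_k=1+\sum_{i<k}p_i$. Pointwise, $\sum_kp_k^2/S_k\le2\ln(1+n)$. By (E1) and $\pi_i\le2q_i$, we have $\int S_k\tau_k^2\le m+4\Lambda$. Cauchy–Schwarz gives
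$$\sum_{k\le n}\int p_k\tau_k\le\sqrt{2m\ln(1+n)\cdot n(m+4\Lambda)}.\qquad∎$$

### B.4 Tuning and Proof of Theorem 3.1

**Without probes.** If $\alpha=0$ or $N\le\sqrt{\Lambda K}$, then $R_\alpha=\sqrt{\Lambda K}$. Take $n=K$, $t=6$ and $\eta=\sqrt{\Lambda/K}$. There are no probes, and the bounds (a) and (b) are at most $C\sqrt{\Lambda K}$.

**With probes.** Let $\alpha>0$ and $N>\sqrt{\Lambda K}$. For a target $R\in[R_\alpha,\sqrt{\Lambda K}]$ and an integer $n\le K$, set
$$t_0=\Big(\frac{R^2}{\Lambda K}\Big)^{1/\alpha},\qquad\eta_0=\frac{\Lambda K}{nR},\qquad t=\frac{t_0}{16B},\qquad\eta=\frac{\eta_0}{96B}.\tag{11}$$
Here $t_0=1$ if $\alpha=\infty$. Since $R$ is at least the floor, $\Lambda/R\le t_0\le1$.

**Lemma B.4.** *If $\eta_0\le t_0$, then (a) is at most $CR$ and (c) is at most $CN$. For finite $\alpha$, (b) is at most $C(nR/K+n\eta_0^{1+\alpha})$.*

*Proof.* The hypothesis ensures $t\ge6\eta$ and $\eta\le1$. We have $\Lambda/\eta_0=nR/K$ and $n\eta_0=\Lambda K/R$. The margin gives $\Phi(8t)\le R^2/(\Lambda K)$ and, for finite $\alpha$, $\Phi(4\eta)\le\eta_0^\alpha$. This proves the claims for (a) and (b).

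For (c), the bound $\Phi(x)\le Bx^{\bar\alpha}$ gives
$$\mathbb E_{d^\pi}\frac1{t+\mathrm{gap}}\le\int_0^\infty\frac{\Phi(x)\,dx}{(t+x)^2}\le1+Bt^{\bar\alpha-1}\ln(1+1/t).$$
So (c) is at most $C(\Lambda/t_0^2+N_0)$, where $N_0=(\Lambda K/R)\,t_0^{\bar\alpha-1}$. For $\alpha\le1$, we have $N_0=R/t_0$. For $\alpha\ge1$, we have $N_0=\Lambda K/R\ge R/t_0$. In both cases, $\Lambda/t_0^2\le R/t_0\le N_0$. Finally, $N_0\le N$ is equivalent to $R^{2-\bar\alpha}\ge\Lambda K/N^{\bar\alpha}$, which holds because $R\ge R_\alpha$. ∎

Taking $n=K$ and $R=R_\alpha$ gives $\eta_0=\Lambda/R\le t_0$ and proves Theorem 3.1.

## C Hard Constraints Under Gap-Weighted Probing

### C.1 Tuning and the Cost of One Level

Put $R=\max\{R_\alpha,R_*\}$ and $n=\lceil R^2/\Lambda\rceil$. Since $\Lambda\le K$, we have $R\le\sqrt{\Lambda K}$ and $n\le K$. Tune each copy of REP-GP as in Appendix B.4.

In the regime with probes, $\eta_0\le\Lambda^2K/R^3$. So $R\ge R_*$ gives
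$$K\eta_0^{1+\alpha}\le R=n\eta_0t_0^\alpha.$$
In particular $\eta_0\le t_0$, so Lemma B.4 applies, and $\Lambda K/n=\eta_0R\le R$. In the regime without probes, $R=\sqrt{\Lambda K}$ and $n=K$. In both regimes, the bounds of Proposition B.3 satisfy
$$\text{(a), (d)}\le CR,\qquad\text{(b)}\le R^\circ:=CRn/K,\qquad\text{(c)}\le CN,\qquad\text{and}\quad\iota K/n\le R.\tag{12}$$

Let $\ell_y(\pi)=\max_{\pi'}V_{c_y}^{\pi'}-V_{c_y}^\pi$. In episode $k$, let $\lambda_k^y$ be the weight of level $y$, and put $\ell_k^y=\ell_y(\pi^y)$ and $e_k^y=|\widehat U^y-V_g^{\pi^y}|$.

**Lemma C.1.** *There is a choice $W=O(\iota\sqrt{HK})+CR$ such that, with probability at least $1-\delta$, every level satisfies $\sum_k\lambda_k^y(\ell_k^y+e_k^y)\le W$ and contributes at most $CN$ to $\mathrm{Probes}(K)$.*

*Proof.* The bounds below hold for any threshold $W\ge1$, so we may take $W$ to be their sum.

An interval of width at most $1/K$ has total charge at most $1$ and is never split. There are thus at most $3K$ potential levels. Give each an independent run of $n$ steps of REP-GP, revealed as it is used. Fix a level whose good event holds. It suffices to bound its live and frozen components separately.

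*Live component.* Summed over the episodes in which it is drawn, its regret and estimation error are at most $CR$ by (12). Lemma A.1(1), with $x=\iota$, bounds the corresponding weighted sum by $CR+4\iota$. In the same way, its contribution to $\mathrm{Probes}(K)$ is at most $CN+2\iota$. Note that $\iota\le R$, and that $\iota\le N$ whenever probes are made.

*Frozen regret.* After $j$ live steps, the frozen policy has $\ell_y\le2R^\circ/\min\{j+1,n\}$. Episodes with $j=n$ therefore contribute at most $2KR^\circ/n\le CR$.

While $j<n$, a live step occurs with probability $\lambda_k^yn/K$. The frozen regrets at these steps sum to at most $2R^\circ(1+\ln n)$. By Lemma A.1(1) and (12), the $\lambda_k^y$-weighted frozen regret over episodes with $j<n$ is at most
$$\frac Kn\big(4R^\circ(1+\ln n)+2\iota\big)\le CR.$$

*Frozen estimation error.* There are at most $1+\log_2K$ frozen policies. For each, the recorded observations are i.i.d. in $[0,H]$. Their mean is its utility, so their variance is at most $H$. By Bernstein's inequality, the clipped estimate from $m\ge0$ observations has error $O(\sqrt{H\iota/(m+1)})$, except with probability $2e^{-\iota}$.

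Summing over $m$ and applying Cauchy–Schwarz over the frozen policies bounds the errors at frozen draws by $O(\iota\sqrt{HK})$. Lemma A.1(1) transfers this bound to the weighted sum.

The failure probability per level is at most $(8+2K(1+\log_2K))e^{-\iota}\le4K^2e^{-\iota}$. A union bound over $3K$ levels finishes the proof. ∎

### C.2 The Number of Levels

**Lemma C.2.** *On the event of Lemma C.1, at most $3\lceil\log_2K\rceil$ intervals are split.*

*Proof.* Let $y^\star$ minimize $G(y)=\max_\pi V_{c_y}^\pi-2yb/3$ over $[0,1]$. For any $y$ and $\pi$,
$$G(y)\ge G(y^\star)\ge V^\pi_{c_{y^\star}}-\tfrac23y^\star b=G(y)-\ell_y(\pi)+\tfrac23(y-y^\star)(b-V_g^\pi).$$
Hence $(y-y^\star)(b-V_g^\pi)\le\frac32\ell_y(\pi)$.

Consider an interval of width $w$ with $y^-\ge y^\star+w$. Each of its charges satisfies
$$\chi\le\lambda^-(y^--y^\star)(b-\widehat U^{y^-})\le\lambda^-\big(\tfrac32\ell_k^{y^-}+e_k^{y^-}\big).$$
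Its total charge is at most $3W/2$, so it is never split. If $y^+\le y^\star-w$, the second expression for $\chi$ gives the same conclusion.

At each dyadic width $w$, at most three intervals lie at distance less than $w$ from $y^\star$. Only widths above $1/K$ can be split. ∎

### C.3 Proof of Theorem 4.1

Since $\pi^\star$ is feasible, every $y$ and $\pi$ satisfy
$$\theta(V_r^{\pi^\star}-V_r^\pi)\le3\ell_y(\pi)+2y(V_g^\pi-b).\tag{13}$$
Put $\ell_k=\sum_y\lambda_k^y\ell_k^y$ and $e_k=\sum_y\lambda_k^ye_k^y$. Let $\chi_k$ be the charge in episode $k$, or zero if there is none. There are three cases.

- *Level $0$ is returned in step 1.* The violation is at most $e_k$. By (13), $\theta$ times the regret is at most $3\ell_k$.
- *Level $1$ is returned in step 1.* By (13), $\theta$ times the regret is at most $3\ell_k+2e_k$. Comparison with $\bar\pi$ gives $3\ell_k\ge-\theta+2(b+\theta-V_g^{\pi_k})$, so the violation is at most $\frac32\ell_k$.
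- *Two levels are mixed.* The estimated utility is $b$, so the violation is at most $e_k$. Averaging (13) bounds $\theta$ times the regret by $3\ell_k+2e_k+2\chi_k$.

Therefore
$$\theta\,\mathrm{Regret}(K)+\mathrm{Violation}_{\rm hard}(K)\le\sum_k(5\ell_k+3e_k+2\chi_k).$$
By Lemma C.2, there are $O(\log K)$ levels and intervals in total. Each level contributes at most $W$ to $\sum_k(\ell_k+e_k)$, and each interval is charged at most $2W+1$. The sum is thus $O(W\log K)$, which is the claimed bound. The probe bound follows in the same way. ∎

## D Lower Bounds

Throughout, $\gamma=1/2$ and $\mathcal A=\{0,1\}$. Every transition leads to one of two absorbing states $\oplus$ and $\ominus$, so the rank is $2$. Only the first transition of an episode is informative. We use the Bernoulli divergence bound
$$\mathrm{kl}\Big(\tfrac12-\tfrac\sigma4,\tfrac12+\tfrac\sigma4\Big)=\frac\sigma2\ln\frac{2+\sigma}{2-\sigma}\le\sigma^2,\qquad0<\sigma\le1.\tag{14}$$

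### D.1 Proof of Theorem 3.2

**Construction.** Fix $\sigma\in(0,1]$ and an integer $n\ge1$, and put $m=\sigma^\alpha$. For $\alpha=\infty$, take $\sigma=m=1$. The initial law gives mass $m/(Jn)$ to each *context* $(j,i)\in[J]\times[n]$, and the rest to $\ominus$. Contexts have zero reward, and
$$r(\oplus,a)=\tfrac14+\tfrac14\mathbf 1\{a=0\},\qquad r(\ominus,a)=\tfrac14\mathbf 1\{a=0\}.$$
A model is a vector $v\in\{0,\dots,n\}^J$. At context $(j,i)$, action $0$ leads to $\oplus$ with probability $1/2$. Action $1$ does so with probability $1/2+\sigma/4$ if $v_j=i$, and $1/2-\sigma/4$ otherwise.

The gap is $\sigma/16$ at contexts and $1/4$ elsewhere. So every model has margin $(\alpha,16)$, and $\ln|\mathcal M|=J\ln(n+1)$.

**A testing bound.** Draw the $v_j$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $[n]$. Let $\mathbb P^{j,i}$ be the law of the interaction given $v_j=i$, and let $R$ be the learner's worst-case expected return regret.

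Let $p_{ji}$ be the average over episodes of the probability that $\pi_k$ proposes action $1$ at $(j,i)$. Let $T_{ji}$ count the executions of action $1$ there, and put $S=\sum_{j,i}\mathbb E^{j,0}T_{ji}$. Then
$$R\ge\frac{\sigma mK}{32Jn}\sum_{j,i}\Big(\mathbb E^{j,0}p_{ji}+\frac1n\mathbb E^{j,i}(1-p_{ji})\Big)\ge\frac{\sigma mK}{32n}\Big(1-\frac1{Jn}\sum_{j,i}\mathrm{TV}(\mathbb P^{j,0},\mathbb P^{j,i})\Big).\tag{15}$$
By the chain rule, convexity and (14), $\mathrm{KL}(\mathbb P^{j,0}\|\mathbb P^{j,i})\le\sigma^2\mathbb E^{j,0}T_{ji}$. Pinsker's and Jensen's inequalities bound the average total variation by $\sqrt{\sigma^2S/(2Jn)}$. Hence
$$\sigma^2S\le\frac{Jn}2\quad\Longrightarrow\quad R\ge\frac{\sigma mK}{64n}.\tag{16}$$

Each group is visited $mK/J$ times in expectation, so $S\le mK$. Moreover, every execution of action $1$ is a probe or a proposal. Since $\mathbb P(v_j=0)=1/2$, probes contribute at most $2N$ to $S$. By the first inequality in (15), proposals contribute at most $32R/\sigma$. Thus
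$$S\le\min\{mK,\ 2N+32R/\sigma\}.\tag{17}$$

**The floor.** For $\alpha<\infty$, take $n=1$ and $\sigma=(J/(2K))^{1/(2+\alpha)}$. Then (16) and (17) give $R\ge(J^{1+\alpha}K)^{1/(2+\alpha)}/128$. For $\alpha=\infty$, take $n=\lceil2K/J\rceil$, which gives $R\ge J/192$.

**The budget term.** Let $R'$ be the second entry of the maximum in $R_\alpha(K,N;J)$. We may assume that $R'$ exceeds the floor, so $\alpha>0$. Raising $N$ to $\sqrt{JK}$ if necessary does not change $R'$. Then
$$(R')^{2-\bar\alpha}=JK/N^{\bar\alpha},\qquad R'\le\sqrt{JK}\le N.$$
Take $\sigma=1$ if $\alpha\ge1$, and $\sigma=R'/N$ if $\alpha<1$. In both cases,
$$R'\le\sigma N,\qquad\frac{J\sigma mK}{\sigma^2N}=R'.$$

We also have $\sigma^2N\ge J$ and $N\le K$. For $\alpha\ge1$, these follow from $N\ge\sqrt{JK}$ and $R'\ge J$. For $\alpha<1$, divide $(R')^{2+\alpha}\ge J^{1+\alpha}K$ by $(R')^{2-\alpha}=JK/N^\alpha$. This gives $JN\le(R')^2\le JK$, which implies both claims.

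Take $n=\lceil68\sigma^2N/J\rceil\le69\sigma^2N/J\le69K$. If $R>R'$, there is nothing to prove. Otherwise (17) gives $\sigma^2S\le34\sigma^2N\le Jn/2$, and (16) gives $R\ge R'/4416$. This proves part 1.

**The product law.** Take $\sigma=m=1$ and $n=\lceil64E/J\rceil\le65E/J$. Each execution of action $1$ in a group with $v_j=0$ costs the executed behavior $1/16$. Hence $S\le32E\le Jn/2$, and (16) gives $R\ge JK/(4160E)$. This proves part 2. ∎

### D.2 Proof of Theorem 4.2

For the first claim, add $g\equiv1/2$ and $b=\theta=1/2$ to the instances above. Every policy is then feasible. The gaps of each $c_y$ are one sixth of those of $r$, so the margin is $(\alpha,96)$.

For the second claim, let the initial state $x$ be uniform on $[0,1]$. Action $1$ gives $(r,g)=(x/2,0)$, and action $0$ gives $(r,g)=(0,1/2)$. Put $u=1/(8\sqrt K)$. In the two models $\pm$, either action leads to $\oplus$ with probability $1/2\pm u$. In both absorbing states, $r=\frac12\mathbf 1\{a=0\}$. The utility is $1/2$ at $\oplus$ and $0$ at $\ominus$. Take $b=1/2$.

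Always playing action $0$ shows that Slater's condition holds with $\theta=1/8$. The gap of $c_y$ is $|x-16y|/48$ at $x$, and $1/48$ at the absorbing states. So every level has margin $(1,96)$, and hence margin $(\alpha,96)$.

A policy that initially plays action $1$ with overall probability $f$ satisfies
$$b-V_g^\pi=\tfrac12\big(f-\tfrac12\mp u\big),\qquad V_r^\pi\le\tfrac12+F(f),\qquad F(f)=\tfrac f2-\tfrac{f^2}4.$$
A threshold policy attains the reward bound, and $F$ is increasing and concave on $[0,1]$. Let $\bar f$ be the average of $f$ over the return policies.

- In model $+$, the event $\bar f\le1/2$ forces signed regret at least $K\big(F(\frac12+u)-F(\frac12)\big)\ge Ku/8=\sqrt K/64$.
- In model $-$, the event $\bar f>1/2$ forces soft violation at least $Ku/2=\sqrt K/16$.

By (14), the divergence between the two interaction laws is at most $16Ku^2=1/4$, whatever probes are made. By Pinsker's inequality, the probabilities of the two events sum to at least $1-\sqrt{1/8}>0.6$. One of them is therefore at least $0.3$. ∎
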